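# Stationarity in Infinitely Constrained Semialgebraic Optimization. Classification of Subpolynomial Gauges

Claude

*Autonomous unpublished manuscript*

**Abstract** At a Fréchet finitely stationary point in the sense of Kruger and López, stationarity with accuracy $\alpha$ can be verified using finitely many of the functions or constraints of the problem. This article studies how their least number $N(\alpha)$ can grow as $\alpha\downarrow0$ when the problem is finite dimensional and semialgebraic. We prove that $N(\alpha)$ is bounded above by a power of $1/\alpha$. If it is not also bounded below by a positive power, then it is either bounded, or equal to $(\log\log(1/\alpha))^{r+o(1)}$ with a rational $r\ge1$, or equal to $(\log(1/\alpha))^{r+o(1)}$ with a rational $r>0$. Each of these exponents occurs. No convexity, continuity or compactness is assumed.

## 1 Introduction

A standard way of treating an optimization problem with infinitely many constraints is to keep finitely many of them. In convex problems in $\mathbb R^n$, under suitable compactness and continuity assumptions, the number needed depends only on $n$; see [1, 2]. Without convexity, it can depend on the required accuracy.

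Mordukhovich and Phan [3] and Kruger and López [4, 5] built this dependence into their definitions. In [5], a point is *Fréchet finitely stationary* if, for every accuracy $\alpha$, some finite subsystem certifies its stationarity. It is *Fréchet $\Phi$-stationary* if, for arbitrarily small $\alpha$, fewer than $\Phi(\alpha)$ indices suffice. Normals to infinite intersections and subgradients of suprema are treated in the same way. The *gauge* $\Phi$ is an arbitrary function, and the importance of choosing it as small as possible is pointed out in [5, Remark 3.2]. The later calculus in [6] covers all Fréchet subgradients of a supremum, at the price of weak* approximations and without counting indices.

We ask *which growth rates the smallest gauge can have when the problem is described by polynomial inequalities*. For arbitrary data there is practically no restriction (Example 6.1). For semialgebraic data, a power gauge always works, and we determine all slower rates up to $o(1)$ in the exponent. For instance, the rates $\sqrt{\log(1/\alpha)}$ and $(\log\log(1/\alpha))^{3/2}$ occur in this sense, while
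$$\exp\sqrt{\log(1/\alpha)},\qquad(\log(1/\alpha))^{\sqrt2},\qquad\sqrt{\log\log(1/\alpha)},\qquad\log\log\log(1/\alpha)$$
do not.

The question reduces to counting the members of a semialgebraic family needed to cover a semialgebraic set. The closest earlier results known to us concern the existence of finite transversals of definable families [7, 8] and estimates for coverings of tame sets by balls [9]. They do not classify growth rates.

Several of our tools are borrowed. The reduction to coverings uses van den Dries's theorem on limit sets [10]. That semialgebraic sets become polyhedral on a logarithmic scale is a basic fact of real tropical geometry [11, 12]. Lemma 5.1 is a valued field variant of the preparation theorems in [13, 14]. Valuation bases go back to Baur [15] and are used in [16] to analyze signs of polynomials. The main new step is Theorem 5.1, which compares *optimal coverings* with those of a polyhedral problem.

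Section 2 lists the facts used without proof. In Section 3, we state the classification and prove the power estimate. Polyhedral covering problems are examined in Section 4. Section 5 reduces the general case to them and completes the proof. Section 6 shows that all the admitted exponents occur.

## 2 Preliminaries

We use basic semialgebraic geometry [17] and linear programming [18], including Hoffman's error bound [19]. Finite dimensional spaces carry the maximum norm. Logarithms are to base 2, and
$$L_1:=\log(1/\alpha),\qquad L_2:=\log L_1,\qquad L_3:=\log L_2 .$$
The letter $C$ denotes positive real constants which depend only on the problem and may change from line to line. We write $a\asymp b$ iff $b/C\le a\le Cb$.

Subsets of $\mathbb R^m$ are identified with points of the compact product space $\{0,1\}^{\mathbb R^m}$. A collection of subsets is *semialgebraic* iff it consists of the fibers of a semialgebraic set over a semialgebraic set of parameters.

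**(F1)** The closure of a semialgebraic collection is a semialgebraic collection [10].

By a *valued field* we mean a real closed field $R\supset\mathbb R$ with a proper convex subring and the corresponding valuation $v$. An element $a$ is *infinitesimal* iff $v(a)>0$, and $a\sim b$ means that $b\ne0$ and $a/b-1$ is infinitesimal. The *natural* valuation corresponds to the convex hull of $\mathbb R$ and has residue field $\mathbb R$.

Let $K$ be the Hahn field of real series in $\alpha$ with well-ordered supports in $\mathbb Q$, with $\alpha>0$ and $v(\alpha)=1$. The real closure $K_0$ of $\mathbb R(\alpha)$ in $K$ is the field of germs of semialgebraic functions as $\alpha\downarrow0$. A semialgebraic statement holds in $K_0$ if and only if it holds for all small real $\alpha>0$.

**(F2)** In valued fields, every first-order formula is equivalent to a Boolean combination of conditions $P>0$ and $v(P)\le v(Q)$ with polynomials $P,Q$. Hence, extensions of valued fields preserve first-order statements [20].

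**(F3)** If a formula $\Psi(x,\beta)$ over $K$ depends on a positive vector $\beta$ only through $v(\beta)$, then its truth is determined by $v(\beta)$ and by the signs and valuations at $x$ of finitely many polynomials over $K$.

This follows from (F2). Indeed, let $x$ and $\tilde x$ give the same signs and valuations to all polynomials. Extend the resulting isomorphism of the real closures of $K(x)$ and $K(\tilde x)$ to the coordinates of $\beta$ in turn. A coordinate with a new valuation is sent to itself. Any other coordinate is replaced by an element with the same valuation from the field already constructed. By (F2), $\Psi(x,\beta)\Leftrightarrow\Psi(\tilde x,\beta)$, and the compactness theorem yields (F3).

**(F4)** Every finite dimensional $K$-subspace of a valued extension of $K$ has a basis $(e_j)$ such that $v(\sum a_je_j)=\min_jv(a_je_j)$ for all $a_j\in K$ [15], [21, Proposition 12.1].

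**(F5)** The image under $v$ of a semialgebraic subset of $K_{>0}^n$ is a finite union of closed rational polyhedra in $\mathbb Q^n$ [12].

The last fact holds because semialgebraic subsets of $R$ are finite unions of intervals.

**(F6)** A semialgebraic subset of $R$ containing all positive infinitesimals contains an interval $]0,c]$ with $v(c)=0$. In $K$, one can take $c$ real.

## 3 The Smallest Gauge

Consider the minimax problem
$$\text{Minimize}\quad f(x):=\sup_{i\in I}f_i(x),\qquad x\in\mathbb R^n,\tag{1}$$
where $\emptyset\neq I\subset\mathbb R^m$ and $f_i:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. We call it *semialgebraic* iff $I$ and $\{(i,x,\mu)\mid i\in I,\ f_i(x)\le\mu\}$ are semialgebraic. Arbitrary real coefficients are allowed. Let $f(\bar x)<\infty$.

**Definition 3.1** For $\alpha>0$, $N(\alpha)$ is the least cardinality of a nonempty finite set $J\subset I$ such that, for some $\rho>0$,
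$$\max_{i\in J}f_i(x)-f(\bar x)+\alpha\|x-\bar x\|>0\quad\text{whenever}\quad0<\|x-\bar x\|<\rho.\tag{2}$$
If there is no such set, $N(\alpha):=\infty$.

The function $N$ is nonincreasing. In the terminology of [5, Definition 6.1], $\bar x$ is Fréchet finitely stationary iff $N(\alpha)<\infty$ for all $\alpha>0$. It is Fréchet $\Phi$-stationary iff $N(\alpha)<\Phi(\alpha)$ along some sequence $\alpha\downarrow0$.

**Theorem 3.1** *Suppose problem (1) is semialgebraic and $\bar x$ is Fréchet finitely stationary. Then exactly one of the following alternatives holds, with some $C$ and for all small $\alpha>0$:*

- (B) $N(\alpha)\le C$;
- (LL) $L_2^{\,r}L_3^{-C}\le N(\alpha)\le L_2^{\,r}L_3^{C}$ *with a rational $r\ge1$, and* $N(\alpha)\ge L_2/C$;
- (L) $L_1^{\,r}L_2^{-C}\le N(\alpha)\le L_1^{\,r}L_2^{C}$ *with a rational $r>0$*;
- (P) $\alpha^{-1/C}\le N(\alpha)\le\alpha^{-C}$.

In particular, slow gauges improve automatically, and a bound along one sequence yields a bound for all small $\alpha$.

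**Corollary 3.1** *Suppose problem (1) is semialgebraic and $\bar x$ is Fréchet $\Phi$-stationary. Then $\Phi$ can be replaced by a power of $1/\alpha$. Moreover,*

(i) *if $\log\Phi(\alpha)=o(L_1)$, then $N(\alpha)\le L_1^C$ for all small $\alpha$;*

(ii) *if $\log\Phi(\alpha)=o(L_2)$, then $N(\alpha)\le L_2^C$ for all small $\alpha$;*

(iii) *if $\Phi(\alpha)=o(L_2)$, then $\Phi$ can be replaced by a constant.*

**Remark 3.1** The results also cover the following notions from [5], with the same sets $J$.

- For $\Phi$-subgradients $x^*$, replace $f_i$ by $f_i-\langle x^*,\cdot\rangle$.
- For minimizing $f_0$ over $\bigcap_i\Omega_i\ni\bar x$, take $f_i:=f_0+\delta_{\Omega_i}$, where $\delta_{\Omega_i}$ is the indicator function. The choice $f_0=-\langle x^*,\cdot\rangle$ gives $\Phi$-normals.
- For constraints $f_i\le0$ and a feasible $\bar x$, replace $f_i$ by $\max\{f_0-f_0(\bar x),f_i\}$.

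Changing the norm changes $\alpha$ by a bounded factor and does not affect the alternatives.

A *covering problem* consists of semialgebraic families of sets $X_\alpha$ and $G_{\alpha,t}$ in a finite dimensional space, with $\alpha\in]0,1[$ and $t\in\mathbb R^m$. Its *covering number* $\tau(\alpha)$ is the least positive number of sets $G_{\alpha,t}$ covering $X_\alpha$, or $\infty$ if no finite number suffices. The problem is *closed* iff, for each $\alpha$, the collection of the sets $F_{\alpha,x}:=\{t\mid x\in G_{\alpha,t}\}$, $x\in X_\alpha$, is closed.

**Proposition 3.1** *If problem (1) is semialgebraic, then $N$ coincides on $]0,1[$ with the covering number of a closed covering problem.*

*Proof* Put $E_{\alpha,x}:=\{i\in I\mid f_i(x)-f(\bar x)+\alpha\|x-\bar x\|>0\}$ and
$$\mathcal L_\alpha:=\bigcap_{\rho>0}\operatorname{cl}\{E_{\alpha,x}\mid0<\|x-\bar x\|<\rho\}.$$
The sets missing a given finite $J$ form an open and closed collection. By compactness, (2) holds for some $\rho$ if and only if $J$ meets every member of $\mathcal L_\alpha$.

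Apply (F1) to the collection of the sets
$$\{\alpha\}\times\Big[(\{0\}\times E_{\alpha,x})\cup\big(\,]\|x-\bar x\|,\infty[\,\times\{0\}\big)\Big],\qquad\alpha\in]0,1[,\ x\ne\bar x.$$
The members of its closure containing $\{\alpha\}\times]0,\infty[\times\{0\}$ are exactly the unions of this set with $\{\alpha\}\times\{0\}\times F$, $F\in\mathcal L_\alpha$. Hence, the closed collections $\mathcal L_\alpha$ can be written as $\{F_{\alpha,x}\mid x\in X_\alpha\}$ with semialgebraic families $F$ and $X$. Take $G_{\alpha,t}:=\{x\in X_\alpha\mid t\in F_{\alpha,x}\}$. □

**Proposition 3.2** *If the covering number of a closed covering problem is finite for all $\alpha$, then $\tau(\alpha)\le\alpha^{-C}$ for all small $\alpha$.*

*Proof* We first construct finitely many semialgebraic maps $\psi:]0,1[\times]0,1[^m\to\mathbb R^m$ such that, for each $x\in X_\alpha$, one of the sets $\psi(\alpha,\cdot)^{-1}(F_{\alpha,x})$ has an interior point. This part does not use closedness, and we argue by induction on $d:=\max_\alpha\dim X_\alpha$.

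By cell decomposition, we can assume that the sets $X_\alpha$ are open in $\mathbb R^d$. Take a cylindrical decomposition in the variables $(\alpha,t,x)$ compatible with $G$. For each cell $V$ in the variables $(\alpha,t)$, choose a semialgebraic $\psi$ such that $\psi(\alpha,\cdot)$ maps the cube continuously onto $V_\alpha$ whenever $V_\alpha\ne\emptyset$. If $t\in V_\alpha$ and $x$ lies in an open cell of $G_{\alpha,t}$, then $x\in G_{\alpha,t'}$ for all $t'\in V_\alpha$ near $t$. Such an $x$ has the required property. Since $\tau(\alpha)<\infty$, the points without this property lie in finitely many cells of dimension less than $d$. They form a semialgebraic family, to which the induction hypothesis applies.

Let $\delta(\alpha,x)$ be the supremum of the sides of cubes contained in one of the sets $\psi(\alpha,\cdot)^{-1}(F_{\alpha,x})$. Each of these sets has measure at most $C\delta(\alpha,x)$. To see this, erode it by a segment of length $2\delta(\alpha,x)$ in each coordinate direction in turn. Each step removes measure at most $C\delta(\alpha,x)$, because sections by lines consist of boundedly many intervals, and nothing is left at the end.

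Suppose $\delta(\alpha,x_k)\le2^{-k}$ for some $\alpha$ and $x_k\in X_\alpha$. A cluster point of $(F_{\alpha,x_k})$ has the form $F_{\alpha,x}$ and is contained in $\limsup_kF_{\alpha,x_k}$. By the Borel–Cantelli lemma, all its preimages have measure zero, a contradiction. Thus, $\inf_x\delta(\alpha,x)$ is a positive semialgebraic function, and it exceeds $\alpha^C$ for small $\alpha$. The images under the maps $\psi(\alpha,\cdot)$ of a grid of mesh $\alpha^C$ meet every $F_{\alpha,x}$. □

## 4 Polyhedral Covering Problems

A *polyhedral problem* consists of a nonempty closed rational polyhedron $Z\subset\mathbb R^d$ and finitely many systems
$$A_ez+B_eb\le g_e+\varepsilon\mathbf 1\tag{3}$$
with rational data, indexed by $e$. A vector $b\in\mathbb R^M$ *serves* $z$ with tolerance $\varepsilon$ iff (3) holds for some $e$. Let $\sigma(\varepsilon)$ be the least number of vectors which together serve all points of $Z$. This is the covering number of a covering problem with parameter $\varepsilon$.

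**Proposition 4.1** *If $\sigma(\varepsilon)<\infty$ for all $\varepsilon>0$, then there is a rational $r\ge0$ such that, for all small $\varepsilon$,*
$$\varepsilon^{-r}/C\le\sigma(\varepsilon)\le\varepsilon^{-r}(\log(1/\varepsilon))^C.$$

*Proof* If $Z$ is split into finitely many polyhedra, then $\sigma$ lies between the maximum and the sum of their covering numbers. So the pieces can be treated separately.

*Step 1: reduction to bounded $Z$.* Consider the linear forms given by the rows of all $A_e$ and by the inequalities defining $Z$. Let $\nu$ be their number, and choose large integers $\rho_0<\dots<\rho_{\nu+1}$ with large consecutive ratios. For each $z$, one of the intervals $]\rho_k,\rho_{k+1}[$ contains none of the absolute values of the forms at $z$. After splitting $Z$, we can assume that, for a fixed $k$, each form is either *small* (at most $\rho_k$ in absolute value), *positive* (at least $\rho_{k+1}$) or *negative* (at most $-\rho_{k+1}$) throughout $Z$.

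Projecting a point of $Z$ onto the common kernel of the small forms moves it by at most $C\rho_k$, with $C$ independent of the $\rho_j$. The resulting vector $u$ gives the same signs to the other forms, and $Z+\mathbb R_+u\subset Z$.

Define a reduced problem by deleting all systems with a positive row, and all negative rows of the remaining systems. A finite set serving $Z$ also serves it in the reduced problem, as is seen by considering $z+su$ with $s\to\infty$.

Conversely, let $b$ serve a nonempty set $Z'\subset Z$ through one reduced system, with $\varepsilon\le1$. Serving $Z'$ is a system of linear inequalities in $b$ with right-hand sides bounded by $C\rho_k$. It therefore has a solution $b'$ with $\|b'\|\le C\rho_k$. As $\rho_{k+1}/\rho_k$ is large, $b'$ satisfies the deleted rows too.

Thus, the two covering numbers differ by a bounded factor. The reduced problem depends on $z$ only through the small forms, which map $Z$ onto a polytope.

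*Step 2: sets served by one vector.* Let $Z$ be bounded. For each $e$, let $H_e$ be a rational matrix whose rows generate the cone $\{h\ge0\mid hB_e=0\}$ and have sums equal to 1. Put $s_e(z):=H_e(g_e-A_ez)$. For $z'\in Z'\subset Z$, denote by $a$ the coordinatewise supremum of $A_e(Z')$. By the Farkas lemma, one vector can serve $Z'$ through system $e$ if and only if
$$H_e(a-A_ez')\le s_e(z')+\varepsilon\mathbf 1.\tag{4}$$

Triangulating, we can assume that $Z$ is a rational $d$-simplex on which no coordinate $s_{ek}$ of any $s_e$ changes sign. The case $d=0$ is trivial. Let $\mu_0,\dots,\mu_d$ be the barycentric coordinates, and let $\mathcal E$ be the set of $e$ with $s_e\ge0$ on $Z$. Put
$$Z_\varepsilon:=\{z\in Z\mid\mu_j(z)\ge\varepsilon/(d+1)\text{ for all }j\}.$$
For $z\in Z_\varepsilon$ and $e\in\mathcal E$, define two symmetric convex bodies in the direction space of $Z$:
$$D(z):=\{u\mid z\pm u\in Z\},\qquad D_e(z):=\{u\in D(z)\mid|(A_eu)_i|\le w_{ei}(z)\text{ for all }i\},$$
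where $w_{ei}(z)$ is the minimum of 1 and the numbers $s_{ek}(z)+\varepsilon$ with $(H_e)_{ki}>0$. Set
$$n(z):=\min_{e\in\mathcal E}\frac{\operatorname{vol}D(z)}{\operatorname{vol}D_e(z)},\qquad n_\varepsilon:=\sup_{z\in Z_\varepsilon}n(z).$$

On $z+D(z)/2$, each $\mu_j$ is within a factor 2 of $\mu_j(z)$. If $e\notin\mathcal E$, some $s_{ek}$ is less than $-c\varepsilon$ on this set, with a fixed $c\in]0,1[$. By (4), such a system serves none of its points with tolerance $c\varepsilon$. In particular, $\mathcal E\ne\emptyset$. If $e\in\mathcal E$ and $Z'\subset z+D(z)/2$ is served by one vector through $e$, then (4) gives $Z'-Z'\subset CD_e(z)$. Comparing volumes, we obtain
$$\sigma(c\varepsilon)\ge n_\varepsilon/C.\tag{5}$$

Next, split $Z_\varepsilon$ into at most $C(\log(1/\varepsilon))^{d+1}$ cells on which each $\mu_j$ varies by a factor at most 2. Take a cell, a point $z$ in it, and an $e$ attaining $n(z)$. The cell lies in $z+D(z)$. By the usual packing argument, it is covered by at most $Cn(z)$ sets $z'+D_e(z)/2$ with $z'$ in the cell. Since $s_e(z)\le2s_e(z')$, the part of the cell in each such set satisfies (4). Every point of $Z$ is within $C\varepsilon$ of $Z_\varepsilon$, so
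$$\sigma(C\varepsilon)\le Cn_\varepsilon(\log(1/\varepsilon))^{d+1}.\tag{6}$$

*Step 3: the exponent.* For fixed linear forms $\ell_i$ spanning the dual space, the volume of $\{u\mid|\ell_i(u)|\le w_i\text{ for all }i\}$ is, up to bounded factors, the minimum of $\prod w_i$ over the bases among the $\ell_i$. This follows from Cramer's rule applied to a basis maximizing $|\det(\ell_i/w_i)|$. Also, for $e\in\mathcal E$, each nonzero $s_{ek}$ is comparable to the maximum of some of the $\mu_j$.

Every $z\in Z_\varepsilon$ satisfies $\mu_j(z)\asymp\varepsilon^{\xi_j}$ for some $\xi$ in
$$\Xi:=\{\xi\in[0,1]^{d+1}\mid\min_j\xi_j=0\},$$
and every $\xi\in\Xi$ arises in this way. Hence, $n(z)\asymp\varepsilon^{-F(\xi)}$, where $F$ is obtained from $0$, $1$ and the $\xi_j$ by sums, differences, minima and maxima. Thus, $n_\varepsilon\asymp\varepsilon^{-r}$ with the rational number $r:=\max_\Xi F\ge0$. Now apply (5) and (6). □

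**Proposition 4.2** *Either $\sigma$ is bounded, or $\sigma(\varepsilon)\ge\log(1/\varepsilon)/C$ for all small $\varepsilon$.*

*Proof* Let $\Sigma_k$ be the set of $(b_1,\dots,b_k,\varepsilon)$ with $\varepsilon>0$ such that $b_1,\dots,b_k$ serve $Z$ with tolerance $\varepsilon$. Eliminate $z$ from this condition by the Fourier–Motzkin method. Each resulting inequality combines at most $2^d$ of the original ones. Hence, $\Sigma_k$ is a finite union of solution sets of linear inequalities whose coefficient vectors are integer and have Euclidean norms bounded independently of $k$.

If $\Sigma_k\ne\emptyset$, the infimum of $\varepsilon$ over it is the value of a linear program with such rows in $kM+1$ variables. By Cramer's rule and Hadamard's inequality, this value is either zero or at least $C^{-k}$. If it is zero for some $k$, then $\sigma\le k$. Otherwise, $\sigma(\varepsilon)\le k$ always implies $\varepsilon\ge C^{-k}$. □

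## 5 Reduction to Polyhedral Problems

**Theorem 5.1** *Consider a covering problem with nonempty sets $X_\alpha$ and finite covering numbers. There are finitely many polyhedral problems such that the maximum $\sigma$ of their (possibly infinite) covering numbers satisfies, for all small $\alpha$,*
$$\tau(\alpha)\le C\sigma(1/L_1),\tag{7}$$
$$\sigma\Big(\frac{C\log(2\tau(\alpha))}{L_1}\Big)\le C\tau(\alpha)\quad\textit{whenever}\quad\log(2\tau(\alpha))\le L_1/C.\tag{8}$$

The proof requires two lemmas. Below, an *open polyhedron* $\Pi\subset\mathbb R^d$ is a nonempty set defined by finitely many inequalities $a+\langle p,z\rangle>0$ with rational data. When valuations are substituted in a linear inequality, its constant term is multiplied by $v(\alpha)$. We write $y^p:=\prod_jy_j^{p_j}$.

**Lemma 5.1** *Let $R\supset K$ be a real closed field with the natural valuation, let $\hat x\in R^n$ satisfy a valued field formula $W$ over $K$, and let finitely many $K$-semialgebraic functions $Q$ be given. Then there exist an open polyhedron $\Pi\subset\mathbb R^d$ and a $K$-semialgebraic map $\varphi:R_{>0}^d\to R^n$ such that, with $Y:=\{y\mid v(y)\in\Pi\}$,*

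(i) *$\hat x\in\varphi(Y)$, and all points of $\varphi(Y)$ satisfy $W$;*

(ii) *each $Q\circ\varphi$ either vanishes on $Y$ or satisfies $Q(\varphi(y))\sim\kappa y^p$ on $Y$, with some $\kappa\in K\setminus\{0\}$ and $p\in\mathbb Q^d$.*

*Proof* We use induction on $n$, the case $n=0$ being trivial. Write $x=(x',x_n)$, and let $E$ be the real closure of $K(\hat x')$. Its elements are values at $\hat x'$ of $K$-semialgebraic functions, which we denote by the same letters. If $\hat x_n\in E$, substitute the corresponding function for $x_n$ and apply the induction hypothesis. Otherwise, there are two cases.

*Case 1: $v(\hat x_n-\theta)\notin v(E)$ for some $\theta\in E$.* Fix this $\theta$. When a nonzero polynomial over $E$ is expanded in powers of $x_n-\theta$, its nonzero terms have distinct valuations at $\hat x_n$. So one of them is *dominant*, that is, has strictly least valuation.

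*Case 2: there is no such $\theta$.* Since the residue field is $\mathbb R\subset E$, every approximation $\theta\in E$ of $\hat x_n$ can be improved in valuation. Given finitely many nonzero polynomials over $E$, choose $\theta$ with $v(\hat x_n-\theta)>v(\hat x_n-\operatorname{Re}\zeta)$ for all their roots $\zeta\in E[\sqrt{-1}]$. Then $|\hat x_n-\theta|/|\zeta-\theta|$ is infinitesimal for each root. So the constant terms of the expansions at $\theta$ are dominant.

Consequently, every nonzero element of the real closure of $E(\hat x_n)$ is equivalent under $\sim$ to $a|\hat x_n-\theta|^q$ with $a\in E$ and $q\in\mathbb Q$, where $q=0$ in Case 2. For each given $Q$, add to $W$ the relation $Q(x)=0$ or $Q(x)\sim a(x')|x_n-\theta(x')|^q$ which holds at $\hat x$.

By (F2), $W$ follows from the signs at $\hat x$ of finitely many polynomials over $K$ and the comparisons between their valuations. In Case 2, choose $\theta$ for these polynomials. Put $x_n=\theta(x')\pm u$, with the sign making $u$ positive at $\hat x$, and expand the polynomials in $u$. The required signs and comparisons follow from conditions of three kinds, all true at $\hat x$:

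- the dominant terms remain dominant;
- the comparisons between dominant terms of different degrees in $u$ are preserved;
- the signs of all coefficients, and the comparisons between dominant terms of equal degrees, are preserved.

Conditions of the first two kinds are *strict* linear inequalities in $v(u)$ and the valuations of the coefficients. For the second kind this holds because it occurs only in Case 1. Those of the third kind form a formula $W'(x')$.

Apply the induction hypothesis to $W'$, the coefficients and the functions $a$, obtaining $\Pi'$ and $\varphi'$. The strict inequalities become linear in $(v(y'),v(u))$ and define an open polyhedron $\Pi\subset\Pi'\times\mathbb R$. Take $\varphi(y',u):=(\varphi'(y'),\theta(\varphi'(y'))\pm u)$. □

We return to the covering problem. Whether $x\in G_{\alpha,t}$ is determined by the signs of finitely many polynomials $Q_h(\alpha,t,x)$. Let $\mathcal P$ be the space of polynomials in $x$ of degree at most $\max_h\deg Q_h$.

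Fix $\alpha$ in a real closed field containing $\mathbb R$. A *frame* is a basis $(P_j)$ of $\mathcal P$ over this field, together with an integer $l\ge1$. It determines the set
$$U:=\{x\in X_\alpha\mid P_j(x)>0\ (j\le l),\ P_j(x)=0\ (j>l)\}$$
and the ratios $\pi_{jk}:=P_j/P_k$ $(j,k\le l)$. On $U$, we have
$$Q_h(\alpha,t,\cdot)=\sum_{j\le l}a_{hj}(t)P_j.$$

**Definition 5.1** Let $x\in U$, let $\beta=(\beta_{jk})_{j,k\le l}$ be positive, and let $c\in]0,1]$. The pair $(x,\beta)$ is *$c$-admissible* iff there are a set $T$ of pairs $(j,k)$ and a parameter $t$ such that $\pi_{jk}(x)\le\beta_{jk}/c$ for $(j,k)\in T$, and $G_{\alpha,t}$ contains every $x'\in U$ with
$$\pi_{jk}(x')\le\max\{(1+c)\pi_{jk}(x),\,c\beta_{jk}\}\qquad((j,k)\in T).\tag{9}$$
In a valued field, the pair is *admissible* iff it is $c$-admissible for some $c$ with $v(c)=0$.

Decreasing $c$ preserves $c$-admissibility. Admissibility depends on $\beta$ only through $v(\beta)$.

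**Lemma 5.2**

(i) *Over $\mathbb R$, fix $\beta$ and $c$. The points $x$ for which $(x,\beta)$ is $c$-admissible are covered by a number of sets $G_{\alpha,t}$ bounded in terms of $c$ and $l$.*

(ii) *In a valued field, suppose $x\in U\cap G_{\alpha,t}$ and*
$$v(Q_h(\alpha,t,x))=\min_{j\le l}v(a_{hj}(t)P_j(x))\quad\textit{for all }h.\tag{10}$$
*Then $(x,\beta)$ is admissible for some $\beta$ each of whose coordinates is either $1$ or one of the numbers $|a_{hk}(t)/a_{hj}(t)|$.*

*Proof* (i) It suffices to treat the points having the same $T$. Their vectors $(\max\{\pi_{jk}(x)/\beta_{jk},c/2\})_{(j,k)\in T}$ lie in $[c/2,1/c]^T$. Split this box into boundedly many cells on which each coordinate varies by a factor at most $1+c$. Any two points $x,x'$ corresponding to the same cell satisfy (9). So one set per cell suffices.

(ii) Call $k$ *leading* for $h$ iff $a_{hk}\ne0$ and $k$ attains the minimum in (10). Let $T$ consist of the pairs $(j,k)$ such that, for some $h$, $k$ is leading and $a_{hj}\ne0$. Let $\beta_{jk}$ be the minimum of $|a_{hk}/a_{hj}|$ over these $h$, and put $\beta_{jk}:=1$ outside $T$.

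Take any infinitesimal $c>0$. Then $\pi_{jk}(x)\le\beta_{jk}/c$ on $T$. Let $x'\in U$ satisfy (9). If all $a_{hj}$ vanish, then $Q_h$ vanishes on $U$. Otherwise, take a leading $k$.

If $j$ is not leading, (9) shows that $(a_{hj}/a_{hk})\pi_{jk}$ is infinitesimal at $x'$, as it is at $x$. If $j$ is leading, then $(j,k)$ and $(k,j)$ both belong to $T$, and for both pairs the maximum in (9) is attained at the first term. Hence, $\pi_{jk}(x')\sim\pi_{jk}(x)$.

It follows that the values of $Q_h/(a_{hk}P_k)$ at $x$ and $x'$ differ by an infinitesimal. By (10), the value at $x$ is not infinitesimal. So every $Q_h$ has the same sign at both points, and $x'\in G_{\alpha,t}$. Thus, $(x,\beta)$ is $c$-admissible for all infinitesimal $c>0$, and it is admissible by (F6). □

*Proof of Theorem 5.1*

*Step 1: construction of the polyhedral problems.* Regard $X_\alpha$ as a semialgebraic set over $K$. Every ultrafilter of its $K$-semialgebraic subsets consists of the sets containing some point $\hat x$ over a real closed extension of $K$. Give this extension the natural valuation.

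By (F4), there is a frame over $K$ such that $\hat x\in U$ and $P_1(\hat x),\dots,P_l(\hat x)$ have the property stated in (F4). Apply (F3) to admissibility in this frame. Then apply Lemma 5.1 to the resulting polynomials, to $P_1,\dots,P_l$, and to the formula $x\in U$. We obtain $\Pi$ and $\varphi$ with the following property, which holds over $K$ by (F2).

(a) If $v(y)\in\Pi$, then $\varphi(y)\in U$ and $P_j(\varphi(y))\sim\kappa_jy^{p_j}$ for $j\le l$.

The exponent vectors $p_j$ are *distinct*. Indeed, $p_j=p_k$ with $j\ne k$ would give $P_j(\hat x)\sim(\kappa_j/\kappa_k)P_k(\hat x)$, contrary to (F4).

For $v(y)\in\Pi$, admissibility of $(\varphi(y),\beta)$ depends only on $v(y)$ and $v(\beta)$. Apply (F5) to the set of $(y,\beta,c)$ for which $(\varphi(y),\beta)$ is $c$-admissible, and take the section $v(c)=0$. This gives finitely many rational systems with the next property.

(b) If $v(y)\in\Pi$, then $(\varphi(y),\beta)$ is admissible if and only if $A_ev(y)+B_ev(\beta)\le g_e$ for some $e$.

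Let $Y_c$ be the set of positive $y$ such that $\alpha^ay^p<c$ for each inequality $a+\langle p,z\rangle>0$ defining $\Pi$. Consider the following semialgebraic statement about $c$, in which $A_{ei},B_{ei},g_{ei}$ denote rows.

(c) If $y\in Y_c$ and, for some $e$, $y^{A_{ei}}\beta^{B_{ei}}\ge\alpha^{g_{ei}}/2$ for all $i$, then $(\varphi(y),\beta)$ is $c$-admissible.

By (b), it holds for every infinitesimal $c>0$. By (F6), it holds for some real $c\in]0,1]$, which we fix. The set $\varphi(Y_c)$ contains $\hat x$, so it belongs to the ultrafilter. As the ultrafilter was arbitrary, finitely many sets of this form cover $X_\alpha$.

This finite covering, the corresponding frames and properties (a)–(c) are described by one first-order statement with finitely many parameters from $K$. By (F2), the parameters can be chosen in $K_0$, keeping $\alpha$ and all real and rational data unchanged. Then the covering and (c) hold for all small real $\alpha$, while (a) and (b) hold in every valued extension of $K_0$.

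To each member of the covering we assign the polyhedral problem (3) with $Z:=\operatorname{cl}\Pi$.

*Step 2: proof of (7).* Let $\alpha$ be small and real. Every $y\in Y_c$ has the form $y=\alpha^z$ (coordinatewise) with $z\in\Pi$. If $b$ serves $z$ with tolerance $1/L_1$, then $\beta:=\alpha^b$ satisfies the inequalities in (c), because $\alpha^{1/L_1}=1/2$. Lemma 5.2 (i) now gives (7).

*Step 3: proof of (8).* It suffices to treat one of the polyhedral problems. Put $\lambda:=\log(2\tau)/L_1$. If (8) fails for every $C$, there are $\alpha_k\downarrow0$ with
$$\lambda(\alpha_k)\le1/k,\qquad\sigma(k\lambda(\alpha_k))>k\tau(\alpha_k).$$
Pass to a nonprincipal ultrapower $R$ of $\mathbb R$. Denote by $\alpha,\tau,\lambda,\omega$ the classes of the sequences $\alpha_k,\tau(\alpha_k),\lambda(\alpha_k),k$. Then $\omega$ is infinite and
$$\omega\lambda\le1,\qquad\sigma(\omega\lambda)>\omega\tau.\tag{11}$$
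There is a hyperfinite set $J$ of $\tau$ parameters whose sets $G_{\alpha,t}$ cover $X_\alpha$.

Give $R$ the valuation with the ring
$$\{a\mid|a|\le(2\tau)^k\text{ for some }k\in\mathbb N\}.$$
Then $v(\alpha^s)\ge0$ if and only if $s\ge-k\lambda$ for some $k\in\mathbb N$. In particular, $v(\alpha)>0$, so $R$ is a valued extension of $K_0$. Note also that $v(\tau)=0$.

The vectors $\beta$ allowed in Lemma 5.2 (ii) for $t\in J$ form an internal set of at most $C\tau$ elements. Let $\mathcal B$ be the set of the corresponding $b$, where $\beta=\alpha^b$. We show that $\mathcal B$ serves $Z$ with tolerance $\omega\lambda$.

First, let all affine functions defining $\Pi$ be at least $\sqrt\omega\,\lambda$ at $z$. Then $y:=\alpha^z$ satisfies $v(y)\in\Pi$. Fix $w\in\mathbb Z^d$ such that the numbers $n_j:=\langle p_j,w\rangle$ are distinct integers. For $s\in[1,2]$, put $y(s):=(y_1s^{w_1},\dots,y_ds^{w_d})$. Then $v(y(s))=v(y)$ and, by (a),
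$$P_j(\varphi(y(s)))\sim\kappa_jy^{p_j}s^{n_j}.\tag{12}$$
Consider the nonzero Laurent polynomials
$$\sum_{j\le l}a_{hj}(t)\kappa_jy^{p_j}s^{n_j}\qquad(t\in J,\ \text{all }h),$$
each normalized so that its largest coefficient has modulus 1. Together they have at most $C\tau$ complex roots. So some $s\in[1,2]$ is at distance at least $1/(C\tau)$ from all the roots. Factorization shows that each normalized polynomial has modulus at least $(C\tau)^{-C}$ at this $s$, and hence has valuation zero there.

By (12), the point $x:=\varphi(y(s))$ satisfies (10) for *every* $t\in J$. It belongs to $G_{\alpha,t}$ for one of them. By Lemma 5.2 (ii) and (b), some $b\in\mathcal B$ serves $z$ with tolerance $k\lambda$ for some $k\in\mathbb N$.

Since $\Pi$ is nonempty and open, and $\sqrt\omega\,\lambda\le1/\sqrt\omega$, points $z$ of the above kind exist. By Hoffman's bound, every point of $Z$ is within $C\sqrt\omega\,\lambda$ of one of them. Thus, $\mathcal B$ serves $Z$ with tolerance $\omega\lambda$. This gives $\sigma(\omega\lambda)\le C\tau$, contradicting (11). □

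*Proof of Theorem 3.1* The alternatives are mutually exclusive. By Propositions 3.1 and 3.2, $N$ is a covering number $\tau$ and $\tau(\alpha)\le\alpha^{-C}$. So (P) holds unless
$$\liminf_{\alpha\downarrow0}\frac{\log\tau(\alpha)}{L_1}=0.\tag{13}$$

Let $\tau$ be any finite covering number satisfying (13), and take $\sigma$ from Theorem 5.1. By (8) and monotonicity, $\sigma(\varepsilon)<\infty$ for all $\varepsilon>0$. Let $r\ge0$ be the largest of the rational exponents given by Proposition 4.1. By (7), $\log(2\tau)\le CL_2$ for *all* small $\alpha$. So (8) applies to all small $\alpha$ and gives
$$\sigma(CL_2/L_1)/C\le\tau(\alpha)\le C\sigma(1/L_1).\tag{14}$$
Consequently,
$$L_1^{\,r}L_2^{-C}\le\tau(\alpha)\le L_1^{\,r}L_2^C.\tag{15}$$
If $r>0$, this is (L).

Let $r=0$. Each of the polyhedral problems is then itself a covering problem satisfying (13), with parameter $\varepsilon$. Applying (15) to each of them, we find a rational $r'\ge0$ such that $\sigma(\varepsilon)$ equals $(\log(1/\varepsilon))^{r'}$ up to a factor $(\log\log(1/\varepsilon))^{\pm C}$. Substitution in (14) gives
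$$L_2^{\,r'}L_3^{-C}\le\tau(\alpha)\le L_2^{\,r'}L_3^C.$$
If $\sigma$ is bounded, (14) gives (B). Otherwise, Proposition 4.2 and (14) give $\tau(\alpha)\ge L_2/C$. Then $r'\ge1$, and (LL) holds. □

## 6 Realization of the Rates

**Theorem 6.1** *Each alternative in Theorem 3.1 occurs, (LL) with every rational $r\ge1$ and (L) with every rational $r>0$. The examples can be chosen as problems of minimizing a convex piecewise linear function over the intersection of a semialgebraic family of closed cones, with $\bar x=0$ a global solution. The dimension may depend on $r$.*

Alternative (B) is realized by a zero cost function. The other examples use one construction. Let $(G_t)$ be a family of relatively open sets covering $]0,1]^n$. In $\mathbb R^{n+1}$, with coordinates $x_0,\dots,x_n$, put
$$f_0(x):=-\min_{1\le j\le n}x_j,\qquad\Omega_t:=\{s(1,y)\mid s\ge0,\ y\in[0,1]^n\setminus G_t\}.$$
The cones $\Omega_t$ are closed, and $f_0$ vanishes on their intersection. At $x=s(1,y)$,
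$$f_0(x)+\alpha\|x\|=s\big(\alpha-\min_jy_j\big).$$
Hence, *$N(\alpha)$ is the least number of sets $G_t$ covering $[\alpha,1]^n$*. The next three examples prove Theorem 6.1.

**Example 6.1** Let $h:]0,2[\to\mathbb R$ be continuous and strictly decreasing, with $h(0+)=\infty$. For $t\in]0,2[$, put
$$G_t:=\{y\in]0,1]\mid h(t)<h(y)<h(t)+1\}.$$
Then $N(\alpha)=\lfloor h(\alpha)-h(1)\rfloor+1$. So, without semialgebraicity, any such growth is possible.

For $h(y)=1/y$, $\log(1/y)$ and $\log\log(2/y)$, the sets $G_t$ are cut out by the intervals $]t/(1+t),t[$, $]t/2,t[$ and $]t^2/2,t[$, respectively. These semialgebraic families realize (P), (L) with $r=1$, and (LL) with $r=1$.

**Example 6.2** We realize (L) with $r=p/q$, where $p,q$ are positive integers. Take $n=pq$, and group the coordinates $\log(1/y_j)\in[0,L_1]$ into vectors $z^1,\dots,z^q\in\mathbb R^p$. Put $\rho_0:=1$ and $\rho_k:=1+\|z^k\|$. For $1\le k\le q$ and $b\in\mathbb R^p$, let
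$$G_{k,b}:=\{y\mid\|z^k-b\|<\rho_{k-1}\}.$$
This family is semialgebraic in $y$ and the parameters $2^{-b_j}$.

Put $M:=(1+L_1)^{1/q}$. Using one grid for each dyadic range of $1+\|u\|$, choose a set of at most $CM^pL_2$ points whose distance from every $u\in[0,L_1]^p$ is less than $(1+\|u\|)/M$. For every $y$, some $k$ satisfies $\rho_k\le M\rho_{k-1}$. Then $y\in G_{k,b}$ for one of the chosen points $b$. Thus, $N(\alpha)\le CL_1^{p/q}L_2$.

Conversely, choose the $z^k$ independently and uniformly in $[0,L_1^{k/q}]^p$. Each $G_{k,b}$ has probability at most $CL_1^{-p/q}$, so $N(\alpha)\ge L_1^{p/q}/C$.

**Example 6.3** We realize (LL) with $r=1+p/q$. Index the coordinates of $y$ by the nodes $\nu$ of the complete $p$-ary tree of depth $q$. Put $w_\nu:=\log\log(2/y_\nu)\in[0,\ell]$, where $\ell:=\log(1+L_1)$. Let $I_\nu:=\,]\min w-1,\max w+1[$, with the extrema taken over $\nu$ and its descendants. For a node $\nu$ with children $\nu_1,\dots,\nu_p$ and $b\in\mathbb R^{p+1}$, let
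$$G_{\nu,b}:=\{y\mid|w_\nu-b_0|<1,\ b_j\in I_{\nu_j}\ (1\le j\le p)\}.$$
The relation $w<w'+1$ means $y/2>(y'/2)^2$. So the family is semialgebraic when the $b_j$ are parametrized in the same way as the $w_\nu$.

Put $M:=(\ell+2)^{1/q}$. The lengths $|I_\nu|$ lie in $[2,\ell+2]$. Hence, for every $y$, some internal node satisfies $|I_{\nu_j}|\ge|I_\nu|/M$ for all its children; otherwise, descending from the root would lead to a length less than 1. For this node, choose an integer $b_0$ with $|w_\nu-b_0|<1$ and a power $s$ of 2 with $s<|I_\nu|\le2s$. Each $I_{\nu_j}$ contains a point of $b_0+(s/M)\mathbb Z$ within $2s$ of $b_0$. Counting the choices gives $N(\alpha)\le C\ell M^p\log\ell$.

Conversely, choose $w$ at the root uniformly in $[0,\ell/2]$. To obtain $w$ at each child of a node of depth $k$, add an independent uniform variable from $[0,\ell^{1-k/q}/(2q)]$. For $\nu$ of depth $k$, the event $|w_\nu-b_0|<1$ has probability at most $C/\ell$. The condition $b_j\in I_{\nu_j}$ forces $|w_{\nu_j}-b_j|\le C\ell^{1-(k+1)/q}$. Given $w_\nu$, these $p$ inequalities are independent events of probability at most $C\ell^{-1/q}$ each. Thus, $N(\alpha)\ge\ell^{1+p/q}/C$.

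## 7 Concluding Remarks

For semialgebraic problems, finite stationarity always comes with a power gauge, and the possible exponents of slower gauges are exactly those listed in Theorems 3.1 and 6.1. The gauges count the constraints needed in the primal inequality (2). The number of terms in dual conditions in $\mathbb R^n$ is a different matter, as it can be reduced by Carathéodory's theorem.

We have not determined the lower order factors in (L) and (LL), and we make no claim about finer asymptotics within (P). The proof of Theorem 5.1 uses the finite dimensionality of $\mathcal P$, so it does not cover subanalytic data. For data definable with the exponential function, the classification is false: take $h(y)=\exp\sqrt{\log(2/y)}$ in Example 6.1.
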